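# The Cost of Unfolding FOL$_{\rm ID}$ Cyclic Pre-proofs to Validate their Back-links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stratulat's ordering criterion validates a cyclic pre-proof of first-order logic with inductive definitions (FOL$_{\rm ID}$) by checking at most one multiset constraint per back-link. Its success depends on how the pre-proof is represented. A rejected pre-proof may be accepted after *unfolding*, that is, after its trees are duplicated and the copies receive different measures.

We determine the cost of this improvement. If a normalised pre-proof with $n$ trees and at most $w$ inductive antecedent atoms per root has an accepted unfolding, it has one with at most $2^{n\cdot w!\cdot 2^{O(w)}}$ trees. Conversely, for $w\ge 7$ we build polynomial-size cut-free cyclic proofs with $n+O(w^2)$ trees that have accepted unfoldings, all of which have at least $2^{n((w-5)!-1)}$ back-links. For a recursive path ordering, the existence of an accepted unfolding is EXPTIME-complete, even among pre-proofs satisfying the global trace condition. The lower bounds use traces that merge when atoms become equal. They concern the representations of a given pre-proof, not all proofs of its sequent.

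## 1 Introduction

The cyclic system CLKID$^\omega$ of Brotherston and Simpson [4] reasons about inductive definitions without an induction rule. Its *pre-proofs* are finite derivations whose open leaves, the *buds*, are joined by *back-links* to *companions* carrying the same sequent. A pre-proof is a proof if it satisfies the *global trace condition*. This condition is an inclusion between Büchi automata and can be decided in polynomial space.

Stratulat [14, 15] gave a cheaper sufficient test for the variant CLKID$^\omega_N$. The pre-proof is normalised to a set of trees, multisets of atoms are chosen as measures, and the measures must decrease from roots to buds. The progress from [14] to [15] came from a new normal form, which leaves a single constraint for each bud lying on a cycle. The method is implemented in E-Cyclist [16].

The global trace condition depends only on the infinite tree that a pre-proof represents. The ordering criterion also depends on the back-links, since different copies of a tree can carry different measures. One may therefore hope for a still better normal form, accepted whenever some unfolding of the pre-proof is accepted.

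We show that such a normal form exists but must be doubly exponential. Let $w$ bound the number of inductive antecedent atoms of a root sequent.

- Some cut-free proofs with $n+O(w^2)$ trees are accepted after unfolding, but only with at least $2^{n((w-5)!-1)}$ constraints, whatever the ordering (Theorem 1). One of them has 55 back-links and needs $2^{719}$. Placing the measures elsewhere, or combining them lexicographically, does not help (Corollary 1).
- For a pre-proof with $n$ trees, $2^{n\cdot w!\cdot 2^{O(w)}}$ trees suffice whenever some unfolding is accepted (Theorem 2).
- For a recursive path ordering, deciding whether some unfolding is accepted is EXPTIME-complete (Theorem 3). It is therefore not polynomial, and it is harder than the global trace condition unless PSPACE = EXPTIME.

The first bound counts constraints, so a compact encoding of the measures cannot avoid it. We use the traces of [15], which merge when two atoms become equal. As in [16], measures are attached to roots and may repeat atoms.

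Section 2 recalls the criterion. Section 3 proves the results and compares them with earlier work, notably that of Bertrand et al. [3] on population control, from which we borrow several ideas. Section 4 lists the remaining questions.

## 2 Cyclic pre-proofs and the ordering criterion

**Inference rules.** We use CLKID$^\omega_N$ as presented in [15]. Besides the usual logical and structural rules, three rules matter here.

- $(Subst)$ infers $\Gamma[\delta]\vdash\Delta[\delta]$ from $\Gamma\vdash\Delta$.
- $(Gen)$ infers $\Gamma,x=t\vdash\Delta$ from $\Gamma[x\mapsto t]\vdash\Delta[x\mapsto t]$, if the variable $x$ does not occur in $t$.
- $(Case)$ analyses an inductive atom. For the predicate $N$, defined by $\Rightarrow N0$ and $Nx\Rightarrow Nsx$, it infers $\Gamma,Nt\vdash\Delta$ from $\Gamma,t=0\vdash\Delta$ and $\Gamma,t=sz,Nz\vdash\Delta$, where $z$ is fresh. The atom $Nz$ is the *case descendant* of $Nt$.

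Our examples have $N$ as their only inductive predicate. The upper bounds hold for arbitrary inductive definitions.

**Traces.** A *trace* is a sequence of inductive antecedent atoms (IAAs) along a path. It follows the substitutions of $(Subst)$ and $(Gen)$. At $(Case)$ it passes from the principal formula to a case descendant, which is a *progress point*. Otherwise it is unchanged. The global trace condition requires every infinite path to have, along some tail, a trace with infinitely many progress points.

**Normal forms.** A *normalised pre-proof* is a finite set of derivation trees, all reachable from a main tree. Its companions are roots, and its buds are exactly the premises of $(Subst)$. Every pre-proof can be normalised with linearly many operations [15]. The *width* is the greatest number of distinct IAAs in a root sequent.

An *rb-path* $e:R\to R'$ leads, inside one tree, from the root $R$ to a bud whose companion is $R'$. Its *cumulative substitution* $\theta_e$ is the composition of the substitutions of its $(Gen)$-steps. We write $\delta_e$ for the substitution of its final $(Subst)$-step. An IAA $\ell$ in the conclusion of that step *derives from* $\ell'$ if some trace leads to $\ell$ from an IAA $\tau$ of $R$ with $\tau[\theta_e]\equiv\ell'$.

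**The criterion.** A *measure* for a node is a finite multiset of its IAAs. An *ordering* is a strict ordering $<_a$ on atoms, stable under substitutions. It is *standard* if $Ny<_a Nsy$ for all variables $y$. Recursive path orderings are standard.

**Definition 1 (discharged path, accepted pre-proof).** Let $e:R\to R'$ be an rb-path and $\mu,\mu'$ measures for $R,R'$. Put $A=\mu[\theta_e]$ and $B=\mu'[\delta_e]$. The measures *discharge* $e$ if:

- (C1) whenever $\ell$ occurs in both $A$ and $B$, it is the one and only atom of $B$ that derives from $\ell$;
- (C2) every atom of the multiset difference $B\setminus A$ derives from a $<_a$-greater atom of $A\setminus B$;
- (C3) $A\ne B$.

A normalised pre-proof is *accepted* if each non-singleton strongly connected component (SCC) of its digraph has an ordering, and a measure for each of its roots, that discharge all its rb-paths.

**Remark 1.** This restates Definitions 5 and 6 of [15]. Condition (C3) makes explicit the strictness required by Lemma 4 there. In (C1), copies of one formula count as one atom. Our proofs are unchanged if (C1) asks only that $\ell$ derive from itself.

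## 3 The cost of validating unfolded pre-proofs

### 3.1 Unfolding normalised pre-proofs

**Definition 2 (unfolding).** A normalised pre-proof $\mathcal P'$ is an *unfolding* of $\mathcal P$ if its trees are copies of trees of $\mathcal P$, its main tree is a copy of the main tree, and every copy of a bud points to a copy of that bud's companion.

The two pre-proofs then unravel to the same infinite tree.

**Definition 3 (closed family).** Fix a non-singleton SCC $\pi$ of $\mathcal P$ and an ordering. A *closed family* is a finite non-empty set $F$ of pairs $(R,\mu)$, each consisting of a root of $\pi$ and a measure for it, with the following property. For every $(R,\mu)\in F$ and every rb-path $e:R\to R'$ in $\pi$, there is $(R',\mu')\in F$ such that $\mu,\mu'$ discharge $e$.

**Lemma 1 (unfoldings and families).**

1. If an unfolding $\mathcal P'$ is accepted, every non-singleton SCC $\pi$ of $\mathcal P$ has a closed family. It consists of roots and measures from one non-singleton SCC of $\mathcal P'$, and uses the ordering of that SCC.
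2. If every such $\pi$ has a closed family $F_\pi$, there is an accepted unfolding with at most one tree for each pair in these families and one for each remaining root.

*Proof.* For 1), consider the graph formed by the copies of the roots of $\pi$ and the copies of its rb-paths. Take a strongly connected component that no edge leaves. Every vertex has an outgoing edge, so this component lies in a non-singleton SCC of $\mathcal P'$. Its roots and measures form a closed family.

For 2), every root of $\pi$ occurs in $F_\pi$, by strong connectivity. Create the stated copies. Link the buds of rb-paths in $\pi$ as Definition 3 prescribes, link the other buds to any copy of their companion, and discard unreachable trees. Each non-singleton SCC of the result lies over a single $\pi$, so its rb-paths are discharged. ∎

### 3.2 Building pre-proofs from clauses

A *clause* has the form $p(\bar t)\to p'(\bar u)$. Here $p,p'$ are ordinary predicates, each $t_i$ is a variable $y$ or a term $sy$, and each $u_j$ is a variable. Variables may be repeated. A variable of $\bar u$ that does not occur in $\bar t$ is *fresh*.

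Consider a finite non-empty set of clauses that connects its predicates strongly. Let $\Theta$ consist of $\forall y\,\neg(sy=0)$, of $\forall y\forall z\,(sy=sz\Rightarrow z=y)$ and, for each $p$, of

$$\forall\bar\xi\,\Big(p(\bar\xi)\Rightarrow\bigvee_{p(\bar t)\to p'(\bar u)}\exists\bar y\,\big(\bar\xi=\bar t\ \wedge\ p'(\bar u)\ \wedge\bigwedge_{y\text{ fresh}}Ny\big)\Big),$$

where $\bar y$ lists the variables of the clause. For each $p$, of arity $k$, we build a tree with root sequent

$$\Theta,\ p(\bar\xi),\ N\xi_1,\dots,N\xi_k\ \vdash\ .$$

Contraction and the left rules, applied to the formula for $p$, open one branch per clause. The side premise is an axiom. The branch of $p(\bar t)\to p'(\bar u)$ continues as follows.

1. Apply $(Gen)$ to each equation $\xi_i=t_i$, then weaken duplicate atoms away.
2. Apply $(Case)$ to each atom $Nsy$. The first formula of $\Theta$ closes the premise containing $sy=0$. In the other premise, the second formula gives $z=y$, and $(Gen)$ turns $Nz$ into $Ny$.
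3. Contract and weaken to $\Theta,p'(\bar u),Nu_1,Nu_2,\ldots\vdash$. Apply $(Subst)$ and link the resulting bud to the root for $p'$.

The result is a cut-free normalised pre-proof of polynomial size. It has one rb-path per clause, and all these paths lie in one SCC. On the path of a clause, $\theta_e$ maps $\bar\xi$ to $\bar t$ and $\delta_e$ maps $\bar\xi$ to $\bar u$. A trace joins argument $i$ to argument $j$ exactly when $t_i$ is $u_j$ or $su_j$, and it progresses exactly in the second case.

A measure is now a vector of multiplicities, one per argument. For a clause, measures $\mu,\mu'$ and a variable $y$, put

$$\mathrm{in}(y)=\sum_{t_i\equiv y}\mu_i,\qquad \mathrm{up}(y)=\sum_{t_i\equiv sy}\mu_i,\qquad \mathrm{out}(y)=\sum_{u_j\equiv y}\mu'_j .$$

The *flow condition* is

$$\text{for every } y,\quad \mathrm{out}(y)\le\mathrm{in}(y)\quad\text{or}\quad \mathrm{up}(y)>0. \tag{F}$$

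A *flow family* is a finite non-empty set of pairs $(p,\mu)$, with $\mu\neq0$, that is closed as in Definition 3 with (F) in place of discharge. It is *active* if, for each pair and each clause starting from its predicate, some variable has $\mathrm{up}(y)>0$.

**Lemma 2 (flows).**

1. Every closed family, for any ordering, is a flow family.
2. An active flow family is a closed family for every standard ordering. If one exists, the pre-proof satisfies the global trace condition.

*Proof.* For 1), suppose $\mathrm{out}(y)>\mathrm{in}(y)$. Then $Ny$ is in $B\setminus A$, so it derives from a different atom of $A$. This atom can only be $Nsy$, hence $\mathrm{up}(y)>0$. If $\mu=0$, then (F) gives $\mu'=0$, contrary to (C3).

For 2), the atoms common to $A$ and $B$ have the form $Ny$, and the description of traces gives (C1). Condition (C2) follows from (F). Condition (C3) holds because $A$ contains some $Nsy$ and $B$ contains none.

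The trace condition follows by the argument of Dershowitz and Manna [5]. Follow the family along an infinite sequence of clauses. Give each copy of $Ny$ in $B$ a parent in $A$: a copy of $Nsy$ if $\mathrm{up}(y)>0$, and otherwise a copy of $Ny$, chosen injectively. Contract the links of the second kind. At every step, some contracted chain ends in a copy of an atom $Nsy$, so there are infinitely many chains. They form a finitely branching forest with finitely many roots. An infinite branch, given by König's lemma, is an infinitely progressing trace. ∎

**Example 1.** Take the clauses $p(sy,sy)\to p(y,z)$ and $p(sy,sy)\to p(z,y)$. Since $z$ is fresh, a single measure for $p$ must vanish on both arguments, so the pre-proof is rejected. The measures $(1,0)$ and $(0,1)$ form an active flow family, so an unfolding with two trees is accepted.

### 3.3 Forcing doubly exponentially many back-links

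Fix $n\ge1$ and $d\ge2$. For $1\le k<l\le d$, let $\sigma_{kl}$ act on sequences of length $d$ by exchanging entries $k$ and $l$, and then reversing entries $k+1,\dots,d$. We need two facts about a permutation $\nu$ of $1,\dots,d$.

- The sequence $\sigma_{kl}\nu$ is lexicographically greater than $\nu$ if $\nu_k<\nu_l$, and smaller otherwise.
- The lexicographic successor of $\nu$, if there is one, has the form $\sigma_{kl}\nu$ [9, §7.2.1.2, Algorithm L].

We use predicates $r_0,\dots,r_n$, $q$ and $p_{kl}$, all of arity $d+5$. The last argument is the *clock*. It is omitted in (1)–(5), where it is always $sc$ on the left and $c$ on the right. With $\bar x=(x_1,\dots,x_d)$, the clauses are

$$
\begin{aligned}
r_0(\bar x,y,y,a,b)&\to p_{kl}(\bar x,y,x_l,a,b) &&(1)\\
p_{kl}(\bar x,y,sx_k,a,b)&\to q(\sigma_{kl}\bar x,y,x_k,a,b) &&(2)\\
q(\bar x,y,sy,a,b)&\to r_n(\bar x,y,y,a,b) &&(3)\\
r_i(\bar x,t,t',a,b)&\to r_{i-1}(\bar x,y,y,a,b) &&(4)\\
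r_0(\bar x,y,y,y,y)&\to r_0(x_d,\dots,x_1,y,y,y,y) &&(5)\\
r_0(\bar x,sy,sy,a,b,c)&\to r_0(y,\dots,y) &&(6)
\end{aligned}
$$

In (4), $1\le i\le n$ and $(t,t')$ ranges over $(y,a),(y,b),(a,y),(b,y)$. Every predicate $p$ also has an *idle* clause $p(\bar z,sc)\to p(\bar z,c)$ with distinct variables. Let $\mathcal P_{n,d}$ be the resulting pre-proof.

The *stock* of a measure is the total multiplicity of arguments $d+1$ and $d+2$. A *$(k,l)$-pass* consists of (1), (2), (3) and $n$ clauses (4), and leads from $r_0$ back to $r_0$.

The clauses (4) can repeatedly force half of the stock into $a$ or $b$. The stock can be refilled at (3), but only at the expense of one of the first $d$ arguments. We show that refills can be prevented for $d!-1$ consecutive passes, during which the measures must record every choice between $a$ and $b$. We first check that suitable measures exist.

**Lemma 3 (existence).** $\mathcal P_{n,d}$ has an active flow family.

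*Proof.* Let $M=2^{n\cdot d!}$, and let $\mathrm{ind}(\nu)$ count the permutations lexicographically smaller than $\nu$. At $r_0$ we take all measures $(\nu,m,m',\alpha,\beta,1)$ such that $\nu$ is a permutation of $1,\dots,d$ and

$$m+m'=2^{nj}\ \text{ for some integer } j\ge \mathrm{ind}(\nu),\qquad m+m'+\alpha+\beta=M .$$

We describe the successors of these measures along a $(k,l)$-pass, and add the finitely many intermediate measures to the family. The clock always has multiplicity 1. Multiplicities that are not mentioned follow their variables.

*Case $\nu_k>\nu_l$.* Clauses (1) and (2) put $m+m'$ on argument $d+1$ and $0$ on argument $d+2$, and (3) keeps the stock. The permutation becomes $\sigma_{kl}\nu$, which is smaller. Hence $j\ge1$ and the new index is at most $j-1$.

*Case $\nu_k<\nu_l$.* At (1), decrease by one every entry of $\nu$ greater than $\nu_k$, and put the unit released by $x_l$ on argument $d+2$. At (2) we then have $\mathrm{up}(x_k)=1$. Give multiplicity $d$ to $x_k$ among the first $d$ arguments, and multiplicity 1 to argument $d+2$. The first $d$ multiplicities again form a permutation. At (3) we have $\mathrm{up}(y)=1$. Set the stock to $M$ and $\alpha=\beta=0$. Now $j=d!$, so the new index is again at most $j-1$.

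In both cases, the stock at $r_i$ is $2^{n(j-1)+i}$, split evenly when $i\ge1$. Each clause (4) keeps one half and adds the other to $\alpha$ or $\beta$. The pass therefore ends in a measure of the required form.

At (5), reverse $\nu$ and collect all $M$ units in the stock, so that $j=d!$. At (6), the stock is positive, so $\mathrm{up}(y)>0$ and the measure may be left unchanged. Idle clauses also leave it unchanged. The family is active because $\mathrm{up}(c)=1$ in every clause other than (6). ∎

**Lemma 4 (counting).** Every flow family $F$ for $\mathcal P_{n,d}$ has at least $2^{n(d!-1)}$ pairs at $r_0$.

*Proof.* Fix one successor in $F$ for each pair and clause. Starting at $r_0$, label the first $d$ arguments by $1,\dots,d$, and let the labels move with the variables. A *tour* consists of $d!-1$ passes that take the labels through all permutations in lexicographic order, followed by (5), which restores the initial labelling. In each $(k,l)$-pass of a tour, the label of $x_k$ is smaller than that of $x_l$.

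Let $m_j$ be the multiplicity of the argument labelled $j$, and let $m_0$ be the total multiplicity of arguments $d+1,\dots,d+4$. We compare the vectors $V=(m_d,\dots,m_1,m_0)$ lexicographically. Consider a pass of a tour, and let $e_1,e_2$ be the multiplicities of argument $d+2$ after (1) and after (2). Condition (F) gives three cases.

- If $e_1>0$, the component of $x_l$ drops, and only the component of $x_k$ and $m_0$ can grow. So $V$ strictly decreases.
- If $e_1=0<e_2$, the component of $x_k$ drops, and only $m_0$ can grow. So $V$ strictly decreases.
- If $e_1=e_2=0$, then $\mathrm{up}$ vanishes on every variable except $c$ throughout the pass. No step increases any component.

Clause (5) increases no component either.

Start from a pair at $r_0$ whose vector $V$, for the initial labelling, is least in $F$. Every tour ends at $r_0$ with the same labelling, so $V$ cannot decrease during a tour from this pair. All its passes thus fall in the third case, and $m_0$ is constant. Consequently $\mathrm{out}=\mathrm{in}$ for each of $y,a,b$ at every step of these passes.

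A tour uses $L=n(d!-1)$ clauses (4). Before each of them, let $\lambda\le\eta$ be the multiplicities of the two stock arguments. We choose a clause that has $y$ on the argument of multiplicity $\lambda$, taking the first argument in case of a tie. The stock becomes $\lambda$, and we may still choose whether $\eta$ is added to $a$ or to $b$. Every word of $\{a,b\}^L$ thus determines a tour, and a measure at $r_0$ just before its clause (5). This measure has positive stock, since otherwise (6) would lead to the zero measure.

Take two different words. At their first difference, both tours are at the same pair. Let $\lambda\le\eta$ be as above, and let $\alpha$ be the multiplicity of argument $d+3$. In the tour that chooses $a$, this argument ends with multiplicity at least $\alpha+\eta$. In the other tour it can later receive only part of the remaining stock $\lambda$, because the final stock is positive. It therefore ends below $\alpha+\lambda\le\alpha+\eta$. The $2^L$ measures are pairwise distinct. ∎

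**Theorem 1 (lower bound).** For $n\ge1$ and $d\ge2$, the cut-free pre-proof $\mathcal P_{n,d}$ has $n+2+\binom d2$ trees, width $d+5$ and size polynomial in $n+d$. It satisfies the global trace condition, and it has an unfolding accepted with any standard ordering. Every accepted unfolding, for any orderings, has at least $2^{n(d!-1)}$ trees and at least as many constraints.

*Proof.* Lemmas 3, 2(2) and 1(2) give the positive claims. By Lemmas 1(1), 2(1) and 4, an accepted unfolding has a non-singleton SCC with at least $2^{n(d!-1)}$ roots. Each of them starts an rb-path in that SCC. ∎

**Example 2.** $\mathcal P_{1,6}$ has 18 trees, 55 back-links and width 11. Its accepted unfoldings have at least $2^{719}$ back-links. Already at width 7, the proofs $\mathcal P_{n,2}$ need $2^n$ back-links.

The bound does not depend on the normal form. Say that measures $\mu,\mu'$ at the two ends of a path *weakly decrease* if:

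- some copies of atoms in $\mu'$ are matched injectively with copies in $\mu$, along traces without progress; and
- every other copy in $\mu'$ is reached from an atom of $\mu$ by a trace with a progress point.

This relaxes the comparison of [16], and it is preserved by concatenating paths.

**Corollary 1 (arbitrary normal forms).** Take any finite pre-proof that unravels to the same tree as $\mathcal P_{n,d}$, up to stuttering $(Subst)$-steps. Attach measures to a set of nodes, called *checkpoints*, that meets every cycle. Suppose that, in every non-singleton SCC, some measure is non-empty and the measures weakly decrease between consecutive checkpoints. Then there are at least $2^{n(d!-1)}$ checkpoints.

*Proof.* Take a reachable non-singleton SCC from which no other one is reachable. Infinite paths that start in it remain in it. Emptiness propagates along weak decreases, so all its measures are non-empty.

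On the path of the idle clause for $p$, each IAA stands for one argument of $p$. A checkpoint of the SCC met on such a path therefore gives a pair $(p,\mu)$. Such pairs exist, since repeating an idle clause forever must meet a checkpoint.

From one of these checkpoints, finish the idle path, follow any clause for $p$, and then idle until a checkpoint is met. Idle clauses keep each trace on its argument. They progress only on the clock, whose traces through a clause progress anyway. Weak decrease along this path thus gives (F) for the chosen clause. The pairs form a flow family, and Lemma 4 applies. ∎

On our rb-paths, atoms with a common instance are identified before they are consumed. Hence (C2) implies weak decrease on every segment, and the corollary covers the criterion for any choice of companions. It also covers comparisons that span several $(Subst)$-steps. Finally, it covers lexicographic tuples of measures: use the first component that is not empty throughout the SCC.

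### 3.4 Bounding the size of accepted unfoldings

Fix an arbitrary normalised pre-proof with $n$ trees and width $w$, a non-singleton SCC $\pi$ and an ordering. Put $v=w+1$. We view the copies of atoms in a measure as *tokens*. An extra place $*$, the *bank*, receives deleted tokens and supplies new ones.

**Transfers.** A *shape* is a pair $(R,X)$, where $R$ is a root of $\pi$ and the set $X$ of *places* consists of $*$ and some IAAs of $R$. There are at most $n2^w$ shapes. A *distribution* puts at least one token on each place. It yields a measure when the bank is ignored.

A *transfer* along $e:R\to R'$, from $(R,X)$ to $(R',X')$, is a relation $T\subseteq X\times X'$ with domain $X$ and range $X'$ such that:

1. $\tau[\theta_e]\equiv\tau'[\delta_e]$ for every pair of IAAs $(\tau,\tau')\in T$;
2. $T$ has no two pairs $(\tau,*)$ and $(*,\tau')$ with $\tau[\theta_e]\equiv\tau'[\delta_e]$;
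3. the two measures obtained by sending one token along each pair of $T$ discharge $e$.

Definition 1 depends only on which atoms occur in $A$ and $B$, and on the signs of the differences $A(\ell)-B(\ell)$. If tokens move along $T$, at least one along each pair, conditions 1 and 2 show that $T$ determines these data. Every such move therefore discharges $e$.

Conversely, let $\mu,\mu'$ discharge $e$ and have sizes below $K/2$. Complete both to $K$ tokens using the bank. For each atom $\ell$, move $\min(A(\ell),B(\ell))$ tokens directly, send any surplus to the bank, and draw any deficit from it. The pairs used form a transfer.

**Stacks.** A *stack* on $X$ is a sequence $D_1,\dots,D_v$ of subsets of $X$, subject to the conditions below. Its *$j$-cells* are the non-empty classes of places with the same membership in $D_1,\dots,D_j$. The membership vector is the *name* of the cell. We require that $D_j$ meet every $(j-1)$-cell, and that $D_j\ne X$ unless all $(j-1)$-cells are singletons.

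Each $D_j\ne X$ splits some cell. Since $|X|\le v$, the $(v-1)$-cells are singletons and $D_v=X$.

**The game.** A position is a shape together with a stack. Prover chooses the initial shape, and Refuter the initial stack. In each round, Refuter chooses an rb-path of $\pi$ from the current root. Prover chooses a transfer $T$ along it, to some shape $(R',X')$, and loses if there is none. Let $i$ be the least index such that

$$T(D_i)=X'\qquad\text{or}\qquad T(D_i)\cap T(X\setminus D_i)\neq\emptyset .$$

It exists because $D_v=X$.

- If $T(D_i)=X'$, the round has *priority* $2i$, and $T(D_1),\dots,T(D_{i-1})$ are kept.
- Otherwise it has priority $2i+1$, and $T(D_1),\dots,T(D_i)$ are kept.

For $j<i$, the transfer maps each $j$-cell onto the $j$-cell of the same name. The kept sets thus satisfy the conditions on stacks, and Refuter completes them to a stack on $X'$. Prover wins an infinite play if the least priority occurring infinitely often is even.

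In a finite play, a *$j$-life* is a maximal interval of times within which all rounds have priority at least $2j+1$. A *$j$-phase* is defined likewise, with $2j+2$. The rounds of priority $2j$ cut a $(j-1)$-phase into $j$-lives, and those of priority $2j+1$ cut a $j$-life into $j$-phases. The whole play is the only $0$-phase, and the $v$-phases are single times.

The $0$-phase is *relevant*. A $j$-phase is *relevant* if it lies in one of the last two $j$-lives of a relevant $(j-1)$-phase.

**Lemma 5 (from families to strategies).** If $\pi$ has a closed family, Prover has a winning strategy under which every finite play has at most $n\cdot v!\cdot 32^v$ relevant phases.

*Proof.* Complete the measures of the family to distributions with a common, sufficiently large number $K$ of tokens. Prover starts from the shape of one of them. In each position, she takes a member $\mu$ of the current shape for which $(\mu(D_1),\dots,\mu(D_v))$ is lexicographically greatest. She plays the transfer that leads from $\mu$ to a successor $\mu'$ in the family.

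Let $\mathrm{val}_j$ consist of the first $j$ entries of this greatest vector. It depends only on the shape and on $D_1,\dots,D_j$. We always have $\mu'(T(D_h))\ge\mu(D_h)$, and the inequality is strict if $T(D_h)$ meets $T(X\setminus D_h)$. Hence a round of priority at least $2j+1$ does not decrease $\mathrm{val}_j$, and a round of priority $2j+1$ increases it. The entries are bounded by $K$, so the strategy is winning. We also obtain:

$(\dagger)$ Two times of one $j$-life that have the same shape and the same $D_1,\dots,D_j$ lie in the same $j$-phase.

The successive splittings of cells by a stack form an ordered binary tree whose leaves are the places. We encode a relevant $i$-phase by four items, the first three taken at its first time:

- the shape, with at most $n2^{v-1}$ values;
- this tree, with at most $4^v\,v!$ values;
- the numbers of cells split by $D_1,\dots,D_v$, with at most $2^v$ values, since they are a composition of $|X|-1$ followed by zeros;
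- $i$ bits, the $j$-th telling whether the phase lies in the last $j$-life of its $(j-1)$-phase, with fewer than $2^{v+1}$ values over all $i$.

The product is at most $n\cdot v!\cdot32^v$, so it suffices to show that the code determines the phase.

Take two times with the same code. We show, by induction on $j\le i$, that they have the same $D_1,\dots,D_j$ and lie in the same $j$-phase. This is trivial for $j=0$. If it holds for $j-1$, the $j$-th bit puts them in the same $j$-life. During that life, a $(j-1)$-cell contained in $D_j$ remains contained in $D_j$. The set of names of the cells split by $D_j$ can therefore only shrink. It has the same size at the two times, so the same cells are split. The common tree shows that they are split in the same way. Thus $D_j$ is the same, and $(\dagger)$ completes the step. ∎

**Lemma 6 (from strategies to families).** Suppose that Prover has a strategy under which she can always move and every finite play has at most $Z$ relevant phases. Put $M=(2v^2)^Z$. Then $\pi$ has a closed family with at most $n(vM)^w$ pairs.

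*Proof.* Put $M$ tokens on each place of the initial shape, and follow the strategy against arbitrary rb-paths. Each place divides its tokens as evenly as possible among its $T$-successors. Whenever Refuter must choose a set $D_j$, he takes one place with the most tokens from each $(j-1)$-cell.

We claim that every place always holds at least $v$ tokens. Then every pair of every transfer carries a token, so the reachable roots and measures form a closed family. All multiplicities are below $vM$, which gives the bound.

Suppose that some place holds fewer than $v$ tokens, and stop the play at the first time this happens. Let $U_t$ be the set of ancestors of that place at time $t$, through the transfers, and let $u_t$ be the number of tokens on $U_t$. Then $u_0\ge M$. Before the end, a place of $U_t$ with $m\ge v$ tokens sends at least $\lfloor m/v\rfloor\ge m/(2v)$ of them to $U_{t+1}$. Hence

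$$u_{t+1}\ge u_t/(2v).$$

For an interval $I=[t_0,t_1]$, put $\rho(I)=u_{t_0}/u_{t_1}$. Let $I$ be a relevant $(j-1)$-phase. Let $t$ be the first time of its last but one $j$-life, or $t=t_0$ if it has only one. We show that

$$u_t\ge u_{t_0}/v .$$

This is clear if there is only one life. Otherwise, let $t'$ be the first time of the last life. The set $D_j$ was newly chosen at time $t$, and its life ends with a round of priority $2j$. So every place at time $t'$ descends from it. Throughout $I$, no pair of a transfer crosses between $(j-1)$-cells, and each such cell keeps its number of tokens. A cell that meets $U_{t_0}$ also meets $U_{t'}$. The place chosen from it at time $t$ therefore belongs to $U_t$, and it holds at least a fraction $1/v$ of the cell's tokens. Summing over these cells gives the inequality.

The interval $[t,t_1]$ consists of the relevant $j$-phases $J$ inside $I$, separated by single rounds. The two inequalities give

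$$2v\,\rho(I)\le 2v^2\prod_J\big(2v\,\rho(J)\big).$$

A $v$-phase has $\rho=1$. By induction, $2v\,\rho(I)\le(2v^2)^{z}$, where $z$ counts $I$ and the relevant phases below it. For the whole play we get $\rho\le M/(2v)$. The final place thus holds at least $2v$ tokens, a contradiction. ∎

**Theorem 2 (upper bound).** If a normalised pre-proof with $n$ trees and width $w$ has an accepted unfolding, it has one with at most $2^{n\cdot w!\cdot2^{O(w)}}$ trees.

*Proof.* Apply Lemmas 1(1), 5 and 6 to each non-singleton SCC, with $Z=n\cdot v!\cdot32^v$, and then Lemma 1(2). The result has at most $n^2(vM)^w$ trees. The logarithm of this number is $O(wZ\log v)=n\cdot w!\cdot2^{O(w)}$. ∎

For $w\ge7$ and $n\ge w^2$, we can apply Theorem 1 with $d=w-5$ and first parameter $n-2-\binom d2\ge n/2$. In this range, the worst-case number of trees is therefore $2^{n\cdot w!\cdot2^{\pm O(w)}}$.

### 3.5 Deciding whether some unfolding is accepted

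We use two published results. First, finite parity games are positionally determined, and a game of size $m$ with $k$ priorities can be solved in time $m^{O(k)}$ [6, 17].

The second concerns *population control*. An instance is a complete nondeterministic finite automaton with initial state $q_0$ and target state $f$. In the game with $m$ agents, all agents start at $q_0$. At each step, Controller chooses a letter, and his opponent moves each agent along a transition with that letter. Controller wins if all agents are at $f$ at the same time. Deciding whether he wins for every $m$ is EXPTIME-complete [3, Theorem 2.5].

**Theorem 3 (complexity).** Fix a standard ordering decidable in polynomial time. Deciding whether a normalised pre-proof has an unfolding accepted with this ordering is EXPTIME-complete. Hardness holds for cut-free pre-proofs that satisfy the global trace condition and have $N$ as their only inductive predicate.

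*Proof.* *Membership.* By Lemma 1, it suffices to decide whether each non-singleton SCC has a closed family. We show that this holds exactly when Prover wins the game of Section 3.4. One direction is Lemma 5.

Conversely, take a positional winning strategy. No $j$-life contains two rounds of priority $2j+1$ that start from the same position, since Refuter could then repeat the segment between them and win. The number of phases in a life is therefore bounded, and so is the number of relevant phases. Lemma 6 gives a closed family.

The game can be built in exponential time and has $O(w)$ priorities. It can thus be solved in exponential time.

*Hardness.* Take an instance of population control. We use a predicate $r$ with one argument per state and, for each letter $\alpha$, a predicate $r_\alpha$ with one argument per $\alpha$-transition. Each predicate also has two *spare* arguments and a clock, omitted as in Section 3.3. Let $\bar y$ contain one variable per state. Let $\bar y^{\rm src}_\alpha$ and $\bar y^{\rm tgt}_\alpha$ list the variables of the sources and of the targets of the $\alpha$-transitions. The clauses are

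$$
\begin{aligned}
r(\bar y,g,g')&\to r_\alpha(\bar y^{\rm src}_\alpha,g,g'), &\qquad r_\alpha(\bar y^{\rm tgt}_\alpha,g,g')&\to r(\bar y,g,g'),\\
r(\bar y,g,g')&\to r(\bar y,g,g), & r(\bar y,g,g')&\to r(\bar y,g',g'),
\end{aligned}
$$

together with a *test* from $r$ to $r$. The left side of the test has $sy$ on the spare arguments and on all states except $f$. It has two further variables on $f$ and on the clock. The right side has $y$ on $q_0$, on the spare arguments and on the clock, and fresh variables elsewhere.

This pre-proof satisfies the global trace condition. On a path with finitely many tests, the clock gives the trace. Between two consecutive tests there is a trace on the spare arguments, found by going backwards. Each test joins both spare arguments to both, with progress. This settles the paths with infinitely many tests.

Suppose that Controller does not win for some $m$. His opponent then has a strategy that always keeps an agent outside $f$. Take as measures the numbers of agents on states and on transitions that arise under this strategy, with $0$ on the spare arguments and $1$ on the clock. At a test we have $\mathrm{up}(y)>0$, so we may return to the initial measure. This is an active flow family, and some unfolding is accepted.

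Suppose instead that Controller wins for every $m$, and that there is a flow family. Start from a pair at $r$ and apply the test. All states other than $q_0$ now have multiplicity $0$. Next, repeatedly apply the clause that duplicates the lighter spare argument. The total multiplicity of the spare arguments is at least halved each time, so it reaches $0$.

View the remaining tokens on $q_0$ as agents, and follow Controller's winning strategy. By (F), the two clauses for a letter move the tokens along its transitions, possibly losing some. Lost agents can be imagined to move arbitrarily, since the automaton is complete. Eventually every state other than $f$ has multiplicity $0$. The test then leads to the zero measure, a contradiction. By Lemmas 1 and 2, no unfolding is accepted.

We have reduced the complement of population control to our problem in polynomial time, and EXPTIME is closed under complement. ∎

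**Comparison with earlier work.** Sprenger and Dam [13], and Leigh and Wehr [11], use unfolding to pass from a global soundness condition to a more local one. Their target conditions are not multiset comparisons. For the closely related size-change principle [10], Ben-Amram and Codish [1] study multiset ranking functions on a fixed graph. Ben-Amram and Lee [2] prove exponential lower bounds for certain ranking expressions. We know of no earlier bound on the unfoldings needed by the criterion of [14, 15].

The closest techniques are those of Bertrand et al. [3] and of Hazard, Idir and Kuperberg [8]. Both works prove EXPTIME-completeness for games with tokens, and both show that doubly exponentially many tokens may be needed. From [3] we take the halving gadget, transfer relations, the monitoring of entries into successor-closed sets, and the analysis of even splitting through ancestors. Our spare arguments adapt the use of a non-explorable component in [8]. The permutations in Lemma 3 are a latest appearance record [7], their use for a factorial bound goes back to Michel [12], and the vectors in Lemma 5 are modelled on signatures [6].

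A lower bound on tokens would show only that multiplicities are large, and doubly exponential multiplicities can be written with exponentially many bits. Lemma 4 bounds the number of *different* measures, which is what forces back-links. It does so although a progress point can create tokens without limit.

## 4 Conclusions and future work

Stratulat's criterion can be strengthened by unfolding, and the class of pre-proofs it then accepts is decidable for a recursive path ordering. Recognising this class is EXPTIME-complete. Presenting a member of it to the criterion takes $2^{n\cdot w!\cdot2^{\pm O(w)}}$ trees in the worst case, for $w\ge7$ and $n\ge w^2$. In particular, every normalisation that preserves the unravelling and has at most singly exponential output misses proofs that another choice of back-links would validate.

Three questions remain. The first is the factor $2^{O(w)}$ between the exponents of our bounds. The second is the cost of unfolding when traces never merge, since both lower bounds rely on merging. The third is whether comparable lower bounds hold when the pre-proof may be replaced by any other proof of the same sequent.
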